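# Disentangling Distributions That Satisfy Irreducible Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixtures of a fixed number of distributions on $\mathbb R^d$. Each source satisfies, along one coordinate, an unknown linear differential equation of bounded order with polynomial coefficients of bounded degree. We assume mild bounds on each source's tails and sensitivity to translation. We also assume that the equations are irreducible and that none can be transformed into another, with a margin measured by a condition number. We recover the equations from unlabeled samples in time polynomial in $d$, the bounds, and the inverses of the condition number and the accuracy. If the densities also have enough integrable derivatives along that coordinate, with polynomially bounded norms, we recover the mixing weights and can answer statistical queries about each source. The sources may overlap, and they need not belong to a known or finite-dimensional family.

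## 1. INTRODUCTION

Data are often pooled from several populations that are far from Gaussian. Consider sand laid down by two different winds. Within one deposit, the logarithm of the grain size is skewed and has exponential tails [2]. The two ranges of sizes overlap, and the grains carry no labels. Can the deposits be recovered from the pooled measurements by someone who has not been told what family of curves to fit?

For Gaussian sources, Kalai, Moitra and Valiant [10] showed that overlap is no obstacle: a fixed number of Gaussians can be learned in time polynomial in the dimension and the inverse of a condition number. Their proof uses the closure of Gaussians under projection and deconvolution. The independent proof of Belkin and Sinha [4] uses a known family whose moments are polynomials in its parameters.

We show that a much more common property can replace these. Gaussian, gamma, beta, Student and Bessel-type densities all satisfy *linear differential equations with polynomial coefficients*. Suppose that each source satisfies some such equation of bounded order and degree, and that the equations are irreducible and unrelated in a quantitative sense. Under mild regularity assumptions, a single polynomial-time algorithm then recovers the equations of a fixed number of sources. For smooth densities it also separates the sources themselves, by attaching signed weights to the samples.

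The equation is needed along only *one* coordinate. The distribution of the other $d-1$ coordinates is subject only to the regularity assumptions, and it may differ from source to source. As a parametric application, we learn well-conditioned mixtures of multivariate generalized hyperbolic distributions, a standard model for skewed clusters [7].

### 1.1 Our approach

If each source is annihilated by a differential operator, the mixture is annihilated by a common left multiple of these operators. Integration by parts turns this fact into linear equations whose coefficients can be estimated from samples. We solve the equations and factor the solution.

The main obstacle is that only finitely many of these equations can be checked. An operator might turn the mixture into a large oscillating function whose low-order moments vanish. In [10], oscillation is ruled out by counting zero crossings, but solutions of our equations can oscillate. We use irreducibility instead. If an operator fails to annihilate some source, then a second operator removes all the other sources and turns what is left into *the square of a polynomial times that source*. This is a positive measure, so its integral involves no cancellation.

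The second obstacle is to factor a noisy operator with polynomially many coefficients. Here we borrow the plan of [10], with restrictions to lines in place of projections. We solve many nearby one-dimensional problems by brute force, label the answers consistently, and interpolate.

Section 3 describes this algorithm, and Section 4 proves the identifiability statements behind it. Section 5 uses the recovered equations to separate the sources.

## 2. MODEL AND RESULTS

Fix integers $k,t\ge1$. Write $x=(y,z)\in\mathbb R\times\mathbb R^{d-1}$ and $\partial=\partial/\partial y$. An *operator* is an expression
$$L=\sum_{j=0}^r c_j(x)\,\partial^j$$
with polynomial coefficients. Its *order* is $r$ and its *degree* is $\max_j\deg c_j$. For polynomials and operators, $\|\cdot\|$ is the Euclidean norm of the coefficient vector. Fixing $z$ gives an operator $L|_z$ in one variable.

A distribution $F$ *solves* $L$ if $LF=0$ weakly. That is, $\mathbb E_F[L^*g]=0$ for all smooth compactly supported $g$, where $L^*g=\sum_j(-\partial)^j(c_jg)$. The law of $X$ is *$B$-regular* if, for all $s>0$ and $h\in\mathbb R^d$,
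$$\Pr(|X|>s)\le Bs^{-1/t},\qquad D_{tv}(X,X+h)\le B|h|^{1/t}.$$
This allows infinite means, jumps and unbounded densities.

The input consists of independent samples from $F=\sum_{a=1}^m w_aF_a$, where $m\le k$ is unknown. Each $F_a$ is $B$-regular and solves an unknown real operator $L_a$ of order $1\le r_a\le t$, degree at most $t$ and norm one.

In the next definition, solutions are analytic functions on a disc in $\mathbb C$, and $M$ and $s$ may have complex coefficients.

**DEFINITION 1.** *A tuple $(L_1,\dots,L_m)$ of one-variable operators, with prescribed orders $r_a$, is* $D$-degenerate *if one of the following holds.*

1. *The coefficient of $\partial^{r_a}$ in some $L_a$ is the zero polynomial.*
2. *(Reducibility.) A nonzero solution of some $L_a$ also solves a nonzero operator $M$ of order less than $r_a$ and degree at most $D$.*
3. *(A link.) For some $a\ne b$, a map $u\mapsto Mu/s$ sends every solution of $L_a$ to a solution of $L_b$. Here $M\neq0$ has order less than $r_a$, $s\ne0$ is a polynomial, and both have degree at most $D$.*

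We take $D=D(k,t)$ from Lemma 6 and say simply *degenerate*.

**DEFINITION 2.** *The* condition number *of the mixture, with its chosen equations, is*
$$\kappa(F)=\min\Big\{w_1,\dots,w_m,\ \max_{z\in[-1,1]^{d-1}}\operatorname{dist}\big((L_1|_z,\dots,L_m|_z),\mathcal Z\big)\Big\},$$
*where $\mathcal Z$ is the set of real degenerate tuples of degree at most $t$ with the same orders.*

One nondegenerate line is therefore enough. Multiplying an equation by a polynomial preserves it, so we compare equations of order $r$ by
$$\operatorname{err}(L,\hat L)=\sum_{j<r}\|c_j\hat c_r-\hat c_jc_r\|.$$
This vanishes exactly when the ratios $c_j/c_r$ and $\hat c_j/\hat c_r$ agree.

Throughout, $B\ge2$ and $\kappa,\epsilon,\delta\in(0,1/2]$ are given, and $\Lambda=dB/(\kappa\epsilon\delta)$. Time is measured in the real RAM model.

**THEOREM 1.** *For every $k,t$ there are a constant $C$ and an algorithm with the following guarantee. Let $F$ be a mixture as above with $\kappa(F)\ge\kappa$. Using $\Lambda^C$ samples and time, the algorithm outputs, with probability at least $1-\delta$, the number $m$ and unit-norm operators $\hat L_1,\dots,\hat L_m$ of degree at most $t$. After relabeling, $\hat L_a$ has order $r_a$ and $\operatorname{err}(L_a,\hat L_a)\le\epsilon$.*

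**THEOREM 2.** *In the setting of Theorem 1, let $\Omega\subseteq\mathbb R^d$ be a measurable set with a membership test. Suppose that, on an open set containing $\Omega+[-1/B,1/B]e_1$, each $F_a$ has a density $p_a$ whose weak derivatives satisfy $\|\partial^jp_a\|_{L^1}\le B$ for $j\le kt$.*

*Then, for some $C=C(k,t)$, one can use $\Lambda^C$ samples and time to construct a randomized map $X\mapsto(X',\omega_1,\dots,\omega_m)$. The map runs in time $\Lambda^C$ and has $|\omega_a|\le\Lambda^C$. With probability at least $1-\delta$ over the construction, a fresh sample $X\sim F$ satisfies*
$$\big|\,\mathbb E[\omega_a\,g(X')]-w_a\,\mathbb E_{F_a}[g]\,\big|\le\epsilon+w_aF_a(\Omega^c)$$
*simultaneously for all $a$ and all measurable $g:\mathbb R^d\to[-1,1]$.*

### 2.1 Interpretation

The main case of Theorem 2 is $\Omega=\mathbb R^d$. A smaller $\Omega$ serves to avoid a known singularity. The theorem says that the expected weighted sample is close to $w_aF_a$ in total variation. Taking $g=1$ gives the mixing weights, and taking ratios gives the expectation of any bounded function under any one source. Hence *any statistical query algorithm [12] for a single distribution can be run on each source*, with polynomial overhead. We cannot ask for an explicit density in this generality, since the law of $z$ may put unrelated masses on $2^{d-1}$ orthants.

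Here are some first-order examples. Primes denote $\partial$, and $P,q,\mu,v$ are unknown polynomials. Each density may be multiplied by a nonnegative function of $z$.

| Source | Density in $y$ | Operator |
|---|---|---|
| Gaussian, or any polynomial energy | $e^{P(x)}$ | $\partial-P'$ |
| Student | $q(x)^{-\lambda}$ | $q\partial+\lambda q'$ |
| Regression with varying noise | $e^{-(y-\mu(z))^2/2v(z)}$ | $v\partial+y-\mu$ |
| Gamma with unknown endpoint | $(y-\mu(z))_+^{\alpha-1}e^{-\beta y}$ | $(y-\mu)(\partial+\beta)+1-\alpha$ |

A first-order operator is never reducible. Two are linked exactly when the ratio of their solutions is a rational function of degree at most $D$. Thus distinct univariate Gaussians are never linked, while two univariate Cauchy laws are linked and fall outside our theorems. Theorem 1 also tolerates unknown truncation: if a smooth density solves an operator $L$ of order $r$, its restriction to $\{Q>0\}$ solves $Q^rL$ for any polynomial $Q$.

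For a second-order example, let $G_\nu(w)=w^{\nu/2}K_\nu(\sqrt w)$, where $K_\nu$ is the modified Bessel function. A *generalized hyperbolic* density is proportional to $e^{\beta\cdot x}G_\nu(q(x))$, with $q$ a positive quadratic polynomial.

**COROLLARY 3.** *Fix $k$, and consider a mixture of at most $k$ generalized hyperbolic distributions on $\mathbb R^d$. Suppose that:*

- *$w_a$, $\min q_a$, the least eigenvalue of $\nabla^2q_a$, and $\|q_a-q_b\|$ for $a\ne b$ are at least $1/B$;*
- *$\|q_a\|$, $|\beta_a|$, $|\nu_a|$ and $\mathbb E_{F_a}|X|^{3k}$ are at most $B$.*

*Then all parameters $(w_a,q_a,\beta_a,\nu_a)$ can be estimated to within $\epsilon$, with probability $1-\delta$, using $(dB/\epsilon\delta)^{O_k(1)}$ samples and time.*

We give no explicit bounds on $C$ or $D$. For Gaussians, the theorem of [10] is stronger than ours in that it needs no scale parameter $B$.

### 2.2 History and related work

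Pearson fitted a mixture of two Gaussians by moments in 1894. A year later he proposed a second explanation for skewed data, a system of curves defined by a first-order differential equation [16]. Our model combines these two proposals and allows equations of higher order.

Belkin and Sinha [4] treat any fixed family with polynomial moments, and Gaussians in growing dimension. Later work made the Gaussian result robust to outliers [1, 14]. In particular, Liu and Moitra [14] isolate a Gaussian component by applying differential operators to a generating function, an idea that we use here on densities. Kalavasis, Kothari, Li and Zampetakis [11] learn mixtures with slowly decaying Fourier transforms, including Laplace mixtures, in time that is polynomial in $k$ as well. Sood and Shah [19] study mixtures from exponential families, to which our sources need not belong.

For a single distribution, fitting an equation by integration by parts underlies score matching [9], which is efficient for polynomial energies [15]. The closest work to our first step recovers a differential equation or an algebraic boundary from exact moments [3, 6, 13]. A recent sampling algorithm uses low-degree moments for one truncated Gaussian [21]. Fitting one equation to a union and then factoring it is the pattern of Prony's method and of generalized principal component analysis [20].

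The algebra of operators that we use is classical [17], and Lemma 6 resembles the Wronskian arguments of Siegel and Shidlovskii [18]. Our contribution is to combine irreducibility with positivity to certify an equation from noisy data, with polynomial loss in the dimension, and to derive a learning algorithm from this. We know of no earlier polynomial bound for the class in Theorem 1, even for $d=1$.

## 3. A SIMPLE ALGORITHM

This section proves Theorem 1, using a proposition established in Section 4. A quantity is *bounded* if it is bounded in terms of $k$ and $t$. We write $u\lesssim v$ for $u\le\Lambda^{O(1)}v$ with a bounded exponent.

### 3.1 Remainders and moments

Let $R=\sum_ar_a\le kt$, $n=2kt$ and $E=4(kt)^3$. Let $c$ be the product of the leading coefficients of the $L_a$. For an operator $M$ of order at most $n$, long division gives
$$c^nM=Q L_a+[M]_a,$$
where $Q$ and $[M]_a$ have polynomial coefficients and $[M]_a$ has order less than $r_a$. Indeed, there are at most $n$ steps, and each multiplies by the leading coefficient of $L_a$.

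The remainder is unique, has degree at most $\deg M+nkt$, and satisfies $[qM]_a=q[M]_a$ for polynomials $q$. Its coefficients are linear in $M$ and polynomial in the coefficients of the tuple. Taking remainders commutes with fixing $z$. For every solution $u$ of $L_a$, classical or weak,
$$c^nMu=[M]_au.\tag{1}$$

Let $T_0$ be the $R\times R$ matrix whose row $i$, for $0\le i<R$, lists the coefficients of $[\partial^i]_1,\dots,[\partial^i]_m$. Put $\Delta_0=\det T_0$ and $\Phi=c^{-n}T_0$.

The *signature* of an operator at $x$ is the list of the ratios $c_j/c_r$ and their first $R$ derivatives in $y$, evaluated at $x$. Dividing by the monic form of $L_a$ shows that the $a$th block of columns of $\Phi(x)$ is a fixed polynomial function of the signature of $L_a$ at $x$.

Fix a cutoff $\chi(x)=\chi_0(|x|^2/(4B)^{2t})$, where $0\le\chi_0\le1$, $\chi_0=1$ on $[0,1]$ and $\chi_0=0$ on $[2,\infty)$. We take all cutoffs to be piecewise polynomial, with a sufficiently large bounded number of continuous derivatives. Define a matrix $A$ by
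$$A_{P,M}=\langle PMF,\chi\rangle=\mathbb E_F[(PM)^*\chi].$$
Here $P$ and $M$ range over the monomial operators $x^\alpha\partial^j$ with $j\le kt$, of degree at most $20(kt)^4$ for $P$ and at most $E$ for $M$. We identify operators with their coefficient vectors.

There are $\lesssim1$ entries, each the expectation of a known function of size $\lesssim1$. By Hoeffding's inequality, $\lesssim\zeta^{-2}$ samples give an estimate $\hat A$ with operator-norm error at most $\zeta$, with probability $1-\delta/2$.

### 3.2 The algorithm

By Lemma 6, each list of orders has a fixed polynomial $H\ge0$ whose real zeros are the degenerate tuples. The algorithm uses three inverse powers of $\Lambda$, denoted $\theta\gg\eta\gg\zeta$ and chosen in that order.

> **THE ONE-DIMENSIONAL FACTORING ALGORITHM**
>
> Given a one-variable operator $N$, a total order $R$ and a point $y$:
>
> - Enumerate the tuples $L'$ of at most $k$ operators, with degrees at most $t$ and orders in $[1,t]$ summing to $R$, whose coefficients are multiples of $\zeta$ of absolute value at most $(3d)^t$.
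> - Return a tuple for which $H(L')\ge\theta/2$, the product of the leading coefficients has absolute value at least $\theta/2$ at $y$, and all remainders of $N$ have norm at most $\sqrt\zeta$.

> **THE EQUATION-LEARNING ALGORITHM**
>
> - Estimate $\hat A$. Find the least order $\hat R$ for which some unit-norm operator $\hat N$ of degree at most $E$ has $\|\hat A\hat N\|\le\zeta$.
> - Choose $x_0$ uniformly in $[-1,1]^d$. For $\alpha\in\mathbb N^d$ with $|\alpha|\le2t$, let $x_\alpha=(y_\alpha,z_\alpha)=x_0+\eta\alpha$. Run the factoring algorithm on $(\hat N|_{z_\alpha},\hat R,y_\alpha)$.
> - Match each factor found at $x_\alpha$ to the factor at $x_0$ that has the same order and the nearest signature. Let $\hat\rho_{aj}(x_\alpha)$ be the ratio $c_j/c_r$, evaluated at $y_\alpha$, of the factor labeled $a$.
> - For each $a$, output a unit-norm operator $\hat L_a=\sum_{j\le r_a}\hat c_j\partial^j$ of degree at most $t$ that minimizes
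> $$\sum_\alpha\sum_{j<r_a}\big(\hat c_j(x_\alpha)-\hat\rho_{aj}(x_\alpha)\,\hat c_{r_a}(x_\alpha)\big)^2.$$

The first and last steps are singular value computations. Each enumeration involves a bounded number of coefficients, so the total time is polynomial in $\Lambda$.

### 3.3 Performance of the algorithm

**PROPOSITION 4.** *Assume the hypotheses of Theorem 1.*

*(a) The polynomials $c$, $\Delta_0$ and $z\mapsto H(L_1|_z,\dots,L_m|_z)$ have norm $\gtrsim1$. Some nonzero operator $N$ of order $R$ and degree at most $E$ has $NF=0$.*

*(b) Every operator $M$ of order at most $kt$ and degree at most $E$ satisfies $\|[M]_a\|\lesssim\|AM\|$ for all $a$.*

*(c) Let $L,L'$ be real one-variable tuples of the kind allowed above, both of total order $R$. Let $N$ be a one-variable operator of order at most $R$ and degree at most $E$. Suppose that all three have norm $\lesssim1$, that $H(L),H(L'),\|N\|\gtrsim1$, and that the remainders of $N$ with respect to both tuples have norm at most $\xi$. If $\xi$ is below a suitable inverse power of $\Lambda$, then after reordering the tuples have the same orders, and $\operatorname{err}(L_a,L'_a)\lesssim\xi^\sigma$ for a constant $\sigma=\sigma(k,t)>0$.*

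We also need three facts about polynomials.

**LEMMA 5.** *Let $q,\tilde q$ have bounded degree, and let $0<\gamma\le1/2$.*

*(a) If $X$ is uniform on $[-1,1]^d$ or is $B$-regular, then $\Pr\big(|q(X)|<(\gamma/dB)^{O(1)}\|q\|\big)\le\gamma$.*

*(b) $\|q\tilde q\|\gtrsim\|q\|\|\tilde q\|$.*

*(c) If $\deg q\le s$ with $s$ bounded, $x_0\in[-1,1]^d$ and $0<\eta\le1$, then $\|q\|\lesssim\eta^{-s}\max_{|\alpha|\le s}|q(x_0+\eta\alpha)|$.*

*Proof.* Let $U$ be uniform on the cube. Expanding in products of Legendre polynomials gives $\mathbb Eq(U)^2\ge(2d)^{-O(1)}\|q\|^2$. The Carbery–Wright inequality [8] states that
$$\Pr\big(|q(U)|\le\tau(\mathbb Eq(U)^2)^{1/2}\big)=O(s\tau^{1/s})$$
for log-concave $U$ and nonzero $q$ of degree at most $s$. This proves (a) for $U$.

For regular $X$, choose $h=(\gamma/dB)^{O(1)}$ so that $D_{tv}(X,X+hU)\le\gamma/3$ and $\Pr(|X|>1/h)\le\gamma/3$. If $|x|\le1/h$, inverting the substitution shows that $u\mapsto q(x+hu)$ has norm at least $(h/2d)^{O(1)}\|q\|$. Apply the uniform case conditionally on $X$.

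For (b), use (a) to find a point of the cube where both polynomials are large. For (c), use Newton's formula: $q(x_0+\eta u)$ is the sum over $|\alpha|\le s$ of $\binom u\alpha$ times a forward difference of the listed values. ∎

*Proof of Theorem 1.* Assume that $\|\hat A-A\|\le\zeta$. None of the implicit exponents below depends on $\zeta$.

*The common multiple.* Proposition 4(a) gives $\hat R\le R$. Since $\|A\hat N\|\le2\zeta$, part (b) gives $\|[\hat N]_a\|\lesssim\zeta$.

Suppose that $\hat R<R$, and let $v$ be the row vector of the $R$ polynomial coefficients of $\hat N$, padded with zeros. Then $vT_0$ lists its remainders. Multiplying by the adjugate of $T_0$ gives $\|\Delta_0v\|\lesssim\zeta$. For small $\zeta$ this contradicts Lemma 5(b), because $\|v\|=1$ and $\|\Delta_0\|\gtrsim1$. Hence $\hat R=R$.

*The lines.* By Lemma 5(a), we can choose $\theta\gtrsim1$ so that, with probability $1-\delta/2$, the quantities
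$$|c(x)|,\qquad|\Delta_0(x)|,\qquad H(L_1|_z,\dots,L_m|_z),\qquad\|\hat N|_z\|$$
are all at least $2\theta$ at $x_0$. For a sufficiently small $\eta\gtrsim1$, with $\eta\le1/2t$, they remain at least $\theta$ within distance $2t\eta$ of $x_0$.

Rounding the true tuple at $z_\alpha$ to the grid changes each tested quantity by $\lesssim\zeta$. The factoring algorithm therefore returns some tuple. By Proposition 4(c), any tuple it returns matches the true one with error $\lesssim\zeta^{\sigma/2}$. All leading coefficients of both tuples have absolute value $\gtrsim1$ at $y_\alpha$, so the signatures also agree to within $\lesssim\zeta^{\sigma/2}$.

*The labels.* The matrix $\Phi(x_0)$ has entries of size $\lesssim1$ and determinant of size $\gtrsim1$. Two blocks of the same width must therefore differ by $\gtrsim1$, and so must the corresponding signatures. The true signatures have Lipschitz constant $\lesssim1$ near $x_0$. These bounds depend on $\theta$ but not on $\eta$. Choosing $\eta$ and then $\zeta$ small enough makes every match correct.

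*Interpolation.* The true $L_a$ gives the last objective a value $\lesssim\zeta^\sigma$, so the minimizer does too. Thus each polynomial $c_j\hat c_{r_a}-\hat c_jc_{r_a}$, which has degree at most $2t$, has size $\lesssim\zeta^{\sigma/2}$ at every $x_\alpha$. Lemma 5(c) gives $\operatorname{err}(L_a,\hat L_a)\lesssim\zeta^{\sigma/2}$, which is at most $\epsilon$ for a suitable $\zeta$.

Finally, $\|c_{r_a}\|\gtrsim1$, and some $\|\hat c_j\|$ is at least $(t+1)^{-1/2}$. Lemma 5(b) and the error bound then imply
$$\|\hat c_{r_a}\|\gtrsim1.\tag{2}$$
In particular, $\hat L_a$ has order exactly $r_a$. The bound (2) does not deteriorate as $\zeta$ decreases. ∎

## 4. POLYNOMIALLY ROBUST IDENTIFIABILITY

We now prove Proposition 4. As in [4], real algebraic geometry turns qualitative statements into polynomial bounds. We use the following form of the Łojasiewicz inequality [5, Proposition 2.6.2 and Theorem 2.6.6].

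> Let $\Psi_1,\Psi_2$ be continuous semialgebraic functions on a closed semialgebraic set, and suppose that $\Psi_2=0$ implies $\Psi_1=0$. Then there are constants $e,C_0$ such that $|\Psi_1(v)|^e\le C_0(1+|v|)^{C_0}|\Psi_2(v)|$ on that set.

We apply it only to one-variable operators. They have a bounded number of coefficients, so the constants do not depend on $d$.

### 4.1 A Wronskian that cannot vanish

Let $\mathbf M=(M_1,\dots,M_m)$, where $M_a$ has order less than $r_a$. Let $T(\mathbf M)$ be the $R\times R$ matrix whose row $i$ lists the coefficients of $[\partial^iM_1]_1,\dots,[\partial^iM_m]_m$. Its determinant $\Delta(\mathbf M)$ is homogeneous of degree $r_a$ in $M_a$, and $\Delta(1,\dots,1)=\Delta_0$.

For one-variable operators with $c\ne0$, this determinant has a simple meaning. On a disc where $c$ does not vanish, choose a basis $(u_{aj})_j$ of the solutions of each $L_a$. By (1), the Wronskian matrix of the $R$ functions $M_au_{aj}$ equals $c^{-n}T(\mathbf M)$ times an invertible block-diagonal matrix. Analytic functions are linearly dependent exactly when their Wronskian vanishes identically. Hence
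$$\Delta(\mathbf M)=0\iff\sum_aM_au_a=0\ \text{ for some solutions }u_a\text{ of }L_a\text{, not all zero.}\tag{3}$$

**LEMMA 6.** *For each $D$ and each list of orders, the $D$-degenerate tuples form a complex algebraic set $\mathcal Z_D$. There is a bounded $D\ge t$ such that, outside $\mathcal Z_D$, we have $\Delta(\mathbf M)\ne0$ whenever every $M_a$ is nonzero and has degree at most $6(kt)^3$.*

*Proof.* Condition 1 of Definition 1 is algebraic. Suppose it fails. By (3), applied to $L_a$ alone, condition 2 is a system of polynomial equations that is homogeneous in $M$. Condition 3 says that
$$[s^{r_b+1}L_b\,s^{-1}M]_a=0.$$
The operator in brackets has polynomial coefficients, and these equations are homogeneous in $s$ and in $M$ separately. Projection along a product of projective spaces preserves algebraic sets, so $\mathcal Z_D$ is algebraic.

For the same reason, the following set $\mathcal W$ is algebraic: the tuples for which $c=0$, or $\Delta(\mathbf M)=0$ for some $\mathbf M$ as in the statement.

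We claim that $\mathcal W\subseteq\bigcup_D\mathcal Z_D$. Take a tuple outside this union, and let $\mathcal D=\mathbb C(y)[\partial]$. Long division shows that every left ideal of $\mathcal D$ is principal. A proper left ideal strictly containing $\mathcal DL_a$ would be generated by a right factor of $L_a$ of smaller positive order. A solution of that factor would give condition 2. Thus each module $\mathcal D/\mathcal DL_a$ is simple.

Suppose that $\sum_bM_bu_b=0$, with all $M_b\ne0$ and some $u_a\ne0$. Regard the $u_b$ as meromorphic functions on a disc. Each nonzero module $\mathcal Du_b$ is isomorphic to $\mathcal D/\mathcal DL_b$. Since condition 2 fails, $M_au_a\ne0$, and therefore
$$\mathcal Du_a=\mathcal DM_au_a\subseteq\sum_{b\ne a}\mathcal Du_b.$$
A simple submodule of a sum of simple modules is isomorphic to one of them. We obtain an isomorphism $\mathcal D/\mathcal DL_b\to\mathcal D/\mathcal DL_a$ with $b\ne a$. Write the image of $1$ as $s^{-1}M$, where $M\neq0$ has order less than $r_a$. Then $L_bs^{-1}M\in\mathcal DL_a$, which is a link. This contradiction, together with (3), proves the claim.

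An irreducible complex variety is not a countable union of proper algebraic subsets. Each of the finitely many irreducible components of $\mathcal W$ therefore lies in some $\mathcal Z_D$. These sets increase with $D$, and there are finitely many lists of orders, so one $D$ suffices. ∎

We define $H$ as the sum of the squared moduli of polynomials defining $\mathcal Z_D$.

**LEMMA 7.** *Assume the hypotheses of Theorem 1. If the $M_a$ are real unit-norm operators on $\mathbb R^d$, of order less than $r_a$ and degree at most $6(kt)^3$, then $\|\Delta(\mathbf M)\|\gtrsim1$.*

*Proof.* Apply the Łojasiewicz inequality with $\Psi_1=\operatorname{dist}(\cdot,\mathcal Z)$ and $\Psi_2=H$. At the best $z$ in Definition 2, it gives $H(L_1|_z,\dots,L_m|_z)\gtrsim1$. This polynomial in $z$ therefore has norm $\gtrsim1$.

By Lemma 5(a), there is a point $z$ of the cube at which this polynomial and all the $\|M_a|_z\|$ are $\gtrsim1$. Lemma 6 lets us apply the inequality again, with $\Psi_1=H\prod_a\|M_a\|$ and $\Psi_2=\|\Delta(\mathbf M)\|$. We get $\|\Delta(\mathbf M)|_z\|\gtrsim1$, which implies the lemma. ∎

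### 4.2 Isolating one source

Let $S_1,\dots,S_m$ be operators with $S_a$ of order less than $r_a$, and let $S$ be the row vector of their coefficients. Put $v=S\operatorname{adj}T(\mathbf M)$ and $P=c^n\sum_{i<R}v_i\partial^i$. Since $vT(\mathbf M)=\Delta(\mathbf M)S$, equation (1) gives
$$PM_aF_a=\Delta(\mathbf M)\,S_aF_a\qquad\text{for every }a.\tag{4}$$
Up to one common polynomial factor, we can prescribe what $P$ does to each source separately.

*Proof of Proposition 4(a).* Lemma 7 and its proof give the bounds for $\Delta_0$ and $H$. Erasing a leading coefficient makes a tuple degenerate, so each leading coefficient has norm $\gtrsim1$. Lemma 5(b) then gives $\|c\|\gtrsim1$.

Apply (4) with $M_a=1$ and $S_a=[\partial^R]_a$. The operator $N=\Delta_0c^n\partial^R-P$ has order $R$ and annihilates every $F_a$. Its degree is at most $(R+1)nkt\le E$. ∎

*Proof of Proposition 4(b).* Write $[M]_b=s_bM_b$, with $s_b\ge0$ a scalar and $\|M_b\|=1$. If the remainder is zero, take $M_b=1$. Each $M_b$ has degree at most $E+nkt\le6(kt)^3$.

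Fix $a$, and put $\Delta=\Delta(\mathbf M)$. Apply (4) with $S_a=1$ and $S_b=0$ for $b\ne a$. Together with (1), it yields
$$(\Delta\,P\,c^n)\,MF=\sum_bw_bs_b\,\Delta\,PM_bF_b=w_as_a\,\Delta^2F_a.$$
Pair both sides with $\chi$. The operator $\Delta Pc^n$ has order less than $kt$, degree at most $20(kt)^4$ and norm $\lesssim1$. The left side is therefore $\lesssim\|AM\|$.

The right side is $w_as_a\,\mathbb E_{F_a}[\chi\Delta^2]$, and its integrand is nonnegative. Under $F_a$, we have $\chi=1$ with probability at least $3/4$. By Lemmas 5(a) and 7, we also have $|\Delta|\gtrsim1$ with probability at least $3/4$. Since $w_a\ge\kappa$, the right side is $\gtrsim s_a=\|[M]_a\|$. ∎

### 4.3 Uniqueness of the factors

*Proof of Proposition 4(c).* First suppose that $L$ and $L'$ are nondegenerate, $N\ne0$, and all remainders vanish. Work on a disc where no leading coefficient vanishes. By Lemma 6 and (3), the solution spaces of the $L_a$ are independent. Their dimensions sum to $R$, so they span the solution space of $N$.

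A nonzero solution of $L'_b$ solves $N$, and so has the form $\sum_au_a$ with $u_a$ solving $L_a$. Applying $c^nL'_b$ gives
$$\sum_a[L'_b]_au_a=0.$$
For each $a$, either $[L'_b]_a=0$ or $u_a=0$. To see this, replace each pair $([L_b']_a,u_a)$ whose first entry is zero by $(1,0)$, and apply Lemma 6 and (3).

Choose $a$ with $u_a\ne0$. Then every solution of $L_a$ solves $L'_b$, so $r_a\le r'_b$. Strict inequality would make $L'$ degenerate by condition 2, since $D\ge t$. The two operators thus have the same order and the same solutions, so $\operatorname{err}(L_a,L'_b)=0$. The assignment $b\mapsto a$ is injective because $L'$ has no links. It is bijective because the total orders agree.

For the quantitative statement, let $\mathcal E(L,L')$ be the minimum of $\sum_a\operatorname{err}(L_a,L'_{\pi(a)})$ over bijections $\pi$ that match the orders. Set $\mathcal E=1$ if there is no such bijection. Apply the Łojasiewicz inequality with
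$$\Psi_1=H(L)\,H(L')\,\|N\|\,\mathcal E(L,L'),$$
and with $\Psi_2$ the sum of the norms of all remainders. It gives $\mathcal E\lesssim\xi^\sigma$. For small $\xi$, this also shows that a bijection exists. ∎

## 5. THE FULL ALGORITHM

The equations determine how to recover each source from derivatives of the mixture. Let $f=\sum_aw_ap_a$ and $Jf=(f,\partial f,\dots,\partial^{R-1}f)$. By (1), $Jf$ equals $\Phi$ times the vector with entries $w_a\partial^jp_a$, $j<r_a$. Let $\Pi_a$ be the row of $\Phi^{-1}$ indexed by $(a,0)$. Then, almost everywhere on $\Omega$,
$$w_ap_a=\Pi_a\cdot Jf.\tag{5}$$

We cannot estimate $Jf$ at individual points in high dimension. We can, however, estimate its integrals by perturbing the samples. Fix a cutoff $\psi\ge0$ supported in $(-1,1)$ with $\int\psi=1$. The parameters $\Gamma,h,\xi$ are chosen in the proof.

> **THE FULL ALGORITHM**
>
> - Run the equation-learning algorithm with accuracy $\xi$. Form $\hat\Phi$ from the operators $\hat L_a$.
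> - Let $\hat\Pi_a(x)$ be row $(a,0)$ of $\hat\Phi(x)^{-1}$. Replace it by zero if it is undefined, if its norm exceeds $\Gamma$, or if $x\notin\Omega$.
> - Given a fresh sample $X$, draw $U$ uniformly from $[-1,1]$ and return
> $$X'=X+hUe_1,\qquad\omega_a=2\sum_{j<R}\hat\Pi_{aj}(X')\,h^{-j}\psi^{(j)}(U).$$

*Proof of Theorem 2.* Define $J_hf(x)=\int\psi(u)\,Jf(x-hue_1)\,du$. A change of variables, followed by integration by parts in $u$, gives
$$\mathbb E[\omega_ag(X')]=\int_\Omega g\;\hat\Pi_a\cdot J_hf.$$
It suffices to bound the $L^1(\Omega)$ distance from $\hat\Pi_a\cdot J_hf$ to $w_ap_a$ by $5\epsilon$, and then rescale $\epsilon$.

Since $\Phi^{-1}=c^n\operatorname{adj}(T_0)/\Delta_0$, the tail bound and Lemma 5(a) give a threshold $2\le\Gamma\lesssim1$ with $F_a(|\Pi_a|>\Gamma/2)\le\epsilon$. Set $h=\epsilon/(\Gamma RB)$. The derivative bounds imply
$$\|Jf\|_{L^1(\Omega)}\le RB,\qquad\|J_hf-Jf\|_{L^1(\Omega)}\le hRB.$$
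We also have $|\omega_a|\le W$ for some $1\le W\lesssim1$ that does not depend on $\xi$.

Let $\hat c$ be the product of the estimated leading coefficients. By (2), $\|\hat c\|\gtrsim1$, uniformly for small $\xi$. Define
$$\mathcal B=\{x:\ |x|>1/\tau\ \text{ or }\ \min(|c(x)|,|\hat c(x)|,|\Delta_0(x)|)<\tau\}.$$
The law of $X'$ is $2B$-regular. By Lemma 5(a), we can choose $\tau\gtrsim1$ so that $\Pr(X'\in\mathcal B)\le\epsilon/W$ and $F_a(\mathcal B)\le\epsilon$.

Outside $\mathcal B$, the true and estimated signatures differ by $\lesssim\xi$, and $\|\Phi^{-1}\|\lesssim1$. Choose $\xi\gtrsim1$ last, so small that $\|\hat\Phi^{-1}-\Phi^{-1}\|\le\epsilon/(RB)$ outside $\mathcal B$. Now divide $\Omega$ into three parts.

- On $\Omega\cap\mathcal B$, the $L^1$ error is at most $W\Pr(X'\in\mathcal B)+F_a(\mathcal B)\le2\epsilon$.
- At points outside $\mathcal B$ where the row was replaced by zero, $|\Pi_a|>\Gamma/2$. These points contribute at most $\epsilon$.
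- On the rest, (5) bounds the error by $\Gamma\cdot hRB+\frac{\epsilon}{RB}\cdot RB=2\epsilon$.

The total is at most $5\epsilon$. ∎

### 5.1 Generalized hyperbolic mixtures

*Proof of Corollary 3.* Here $\lesssim$ hides powers of $dB/(\epsilon\delta)$.

*The equation.* The representation $G_\nu(w)=\frac12\int_0^\infty s^{\nu-1}e^{-s/2-w/(2s)}\,ds$ gives
$$G_\nu'=-\tfrac12G_{\nu-1},\qquad G_\nu=wG_{\nu-2}+2(\nu-1)G_{\nu-1}.$$
So $G_\nu$ solves $4wG''+4(1-\nu)G'=G$. With $b=\beta_1$, the density therefore solves
$$L=4qq'(\partial-b)^2+4\big((1-\nu)q'^2-qq''\big)(\partial-b)-q'^3,\tag{6}$$
and we may take $t=3$.

*Regularity.* By Cauchy–Schwarz, $G_{\nu-1}^2\le G_\nu G_{\nu-2}$. The ratio $r=G_{\nu-1}/G_\nu$ thus satisfies $wr^2+2(\nu-1)r\le1$, and so $r\lesssim1$ for $w\ge1/B$. It follows that every partial derivative of the density $p$ of order $j\le3k$ has size $\lesssim(1+|x|)^jp$. The moment bound now gives the regularity and smoothness hypotheses, with $\Omega=\mathbb R^d$ and a polynomially larger $B$.

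*Irreducibility.* On a line, $q$ has two simple nonreal roots and a leading coefficient $\lambda^2$, with $\lambda>0$. The solutions of (6) are $e^{by}G(q(y))$, where $G$ is a combination of $w^{\nu/2}I_\nu(\sqrt w)$ and $w^{\nu/2}K_\nu(\sqrt w)$.

Analytic continuation around a root of $q$ acts nontrivially on these solutions. For $\nu\notin\mathbb Z$ the eigenvalues are $1$ and $e^{2\pi i\nu}$, and for $\nu\in\mathbb Z$ there is a logarithmic term. In both cases the only eigenvectors come from multiples of $w^{\nu/2}I_{\pm\nu}(\sqrt w)$, which have infinitely many zeros. A solution $u$ with $u'/u$ rational would be an eigenvector with finitely many zeros. Hence (6) is not reducible.

*Links.* A link between two such equations is injective, by irreducibility, and hence bijective. It commutes with analytic continuation, so the two quadratics have the same roots.

The exponential growth rates of nonzero solutions are $b\pm\lambda$ as $y\to+\infty$, and $-b\pm\lambda$ as $y\to-\infty$. A link cannot increase the rate of a solution. Comparing the largest rates at both ends shows that the target has $\tilde\lambda\le\lambda$. Comparing the smallest rates gives $\tilde\lambda\ge\lambda$. So linked equations have the same quadratic.

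*The condition number.* By Lemma 5(a), there is a line with $z$ in the cube on which all $\|(q_a-q_{a'})|_z\|\gtrsim1$. The leading coefficients and absolute discriminants on this line are $\gtrsim1$ as well. Apply the Łojasiewicz inequality on the closed set of parameters with nonnegative quadratics. Take $\Psi_1$ to be the product of all these quantities, and $\Psi_2$ the distance from the tuple (6) to $\mathcal Z$. Normalizing the operators changes this distance by a polynomial factor, because $\mathcal Z$ is invariant under scaling each operator. Thus $\kappa(F)\gtrsim1$.

*The parameters.* The ratios $\rho_j=c_j/c_2$ of (6) satisfy
$$\rho_1=(1-\nu)\frac{q'}q-\frac{q''}{q'}-2b,\qquad\rho_0+b\rho_1+b^2=-\frac{q'^2}{4q}.$$
On a line, the first identity determines $b$ by its limit at infinity. The second then determines $q$ by its poles and its limit, and the first determines $\nu$.

Run Theorem 1 with accuracy $\xi$. Choose a random $z_0$ and a small $\eta\gtrsim1$ so that $\|\hat L_a|_z\|\gtrsim1$ for all $z=z_0+\eta\alpha$ with $|\alpha|\le2$. On each of these lines, search a grid of mesh $\xi$ for parameters $(q,b,\nu)$ that minimize the error between (6) and $\hat L_a|_z$. Restrict the search to parameters of size $\lesssim1$ for which the leading coefficient and the minimum of $q$ are at least $1/(4B)$.

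The minimum error is $\lesssim\xi$. Two such operators with zero error against the same nonzero operator have the same ratios, and hence the same parameters. The Łojasiewicz inequality, applied as in Section 4.3, shows that the parameters found are within $\lesssim\xi^{\sigma'}$ of the truth, for a constant $\sigma'>0$.

Interpolation, using Lemma 5(c), recovers $q_a$. We also have $\nu_a$ and the first coordinate of $\beta_a$, and Theorem 2 gives $w_a$. Repeat with each coordinate in the role of $y$, and match the runs by their estimates of $q_a$. This recovers the rest of $\beta_a$. ∎

## 6. WHY DEGENERACY MUST BE EXCLUDED

Links can destroy identifiability. With $\varphi$ the standard normal density,
$$\tfrac12\,\varphi+\tfrac12\,y^2\varphi=\tfrac12\cdot\tfrac{(y+1)^2}2\varphi+\tfrac12\cdot\tfrac{(y-1)^2}2\varphi,$$
and all four sources solve first-order equations of degree at most two. Reducibility can make the problem exponentially hard even for one source.

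**THEOREM 8.** *There is an absolute constant $\epsilon_0>0$ such that the following holds for $m=1$, $t=3$ and $B=O(d)$. If reducible operators are allowed, then achieving the conclusion of Theorem 1 with error $\epsilon_0$ and probability $2/3$ requires at least $2^{d/2}/2$ samples.*

*Proof.* Assign an independent random sign to each orthant of $\mathbb R^{d-1}$, and let $s(z)$ be the sign of the orthant containing $z$. For $\lambda\in\{1,2\}$, multiply the standard Gaussian density on $\mathbb R^d$ by $1+\frac12s(z)\sin\lambda y$. The result is a probability density. It is $O(d)$-regular, since a shift by $h$ changes the orthant with probability $O(\sqrt d\,|h|)$. It solves
$$L_\lambda=(\partial+y)^3+\lambda^2(\partial+y).$$

The coefficients of $\partial$ in $L_1$ and $L_2$ differ by $3$. If $\hat L$ has error at most $\epsilon_0$ against both normalized operators, then $\|\hat c_3\|=O(\epsilon_0)$, and hence $\|\hat L\|=O(\epsilon_0)$. For small $\epsilon_0$, a successful unit-norm output therefore determines $\lambda$.

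The law of $z$ is Gaussian in both cases. Conditioned on the samples lying in distinct orthants, and averaged over the signs, the values of $y$ are independent standard Gaussians in both cases. With $\ell$ samples, the two experiments thus have total variation distance at most $\ell^2/2^d$. Success requires this to be at least $1/3$. ∎

## 7. CONCLUSIONS

Polynomial-time learning of overlapping mixtures does not require Gaussian sources, or even a parametric family. For a fixed number of regular sources, it suffices that each satisfies a differential equation of bounded order and degree along one coordinate, and that these equations are well conditioned. Irreducibility and positivity then do the work that zero crossings do in the Gaussian proof.

Our exponents are not explicit, and the algorithm is not practical. Some useful densities, such as the skew-normal, satisfy reducible equations. Theorem 8 shows that reducible equations cannot all be admitted, and it remains open which of them can.
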